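\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\title{Order Statistics of Log-Concave Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The order statistics of independent random variables can be estimated from their marginal distributions. Lata{\l}a and Strzelecka asked whether the same estimate holds, up to universal constants, for every centered log-concave vector with uncorrelated coordinates. We prove that it does, with a tail bound of optimal order. In particular, the $k$-th smallest modulus of a coordinate of an isotropic log-concave vector in $\R^n$ has expectation of order $k/n$ for all $k\le n/2$. This was known for $k$ of order at least $n^{5/6}$. One step of the proof can be phrased with an $L$-statistic criterion from robust unsupervised learning: an event on which too few coordinates are small is a portion of the distribution that a small codebook fits well, and we show that such portions have very little mass. As an application, the principal component basis is optimal up to a universal factor for nonlinear approximation of every centered log-concave distribution, which extends a theorem of Litvak and Tikhomirov for Gaussian distributions.
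\end{abstract}

\section{Introduction}

Many questions in probability and signal processing concern the sorted moduli $|X|_{(1)}\le\dots\le|X|_{(n)}$ of the coordinates of a random vector $X$. A natural guess for the size of $|X|_{(k)}$ is the level $\tau_k$ below which $k-\frac12$ coordinates are expected to fall,
\begin{equation}\label{eq:tau}
\sum_{i=1}^n\Pr\{|X_i|\le\tau_k\}=k-\tfrac12 .
\end{equation}
Lata{\l}a and Strzelecka \cite{LS} proved that $\Ex|X|_{(k)}\ge c\tau_k$ whenever $X$ is centered and log-concave with uncorrelated coordinates. They obtained the matching upper bound when $X$ is also unconditional, that is, invariant in law under sign changes of its coordinates. They asked whether this symmetry can be dropped, and in particular whether $\Ex|X|_{(k)}$ is of order $k/n$ for isotropic $X$ and $k\le n/2$. For the smallest coordinate their bounds leave a gap between $n^{-1}$ and $n^{-1/6}$.

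We answer both questions affirmatively. One step of our proof can be phrased with a criterion of Maurer, Parletta, Paudice and Pontil \cite{MPPP}. They score a model by an $L$-statistic that gives most weight to its small losses, so that the model only has to explain a portion of the data. They minimize this score in order to learn under contamination. We instead bound its minimum from below. Such a bound says that no sizeable portion of the data is explained by any model, so an event can be proved rare by building a model that fits the data on that event.

We obtain three results.
\begin{itemize}
\item A lower bound for the robust \textsc{kmeans} objective of an isotropic log-concave distribution in $\R^m$, valid for exponentially many centers and portions of mass as small as $e^{-c\sqrt m}$ (Theorem~\ref{thm:kmeans}).
\item The answer to the question of \cite{LS}, in the stronger form $\Pr\{|X|_{(k)}>s\tau_k\}\le Ce^{-c\sqrt s}$ for all $k$ (Theorem~\ref{thm:main}). The exponent $\sqrt s$ cannot be improved (Proposition~\ref{prop:sharp}).
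\item The optimality, up to a universal factor, of the principal component basis for best $m$-term approximation of centered log-concave data (Theorem~\ref{thm:KL}).
\end{itemize}

Section~\ref{sec:setting} fixes the setting and Section~\ref{sec:method} describes the method. Sections~\ref{sec:pred} and~\ref{sec:tail} carry it out, and Section~\ref{sec:KL} gives the application. All proofs, and the statements of the results that they quote, are in the supplementary material.

\paragraph{Previous Work}
Order statistics of independent, non-identically distributed variables were estimated by Gordon, Litvak, Sch\"utt and Werner \cite{GLSW1,GLSW2} and by Litvak and Tikhomirov \cite{LT}. One motivation was the conjecture of Mallat and Zeitouni \cite{MZ} that the principal component basis is optimal for nonlinear approximation of Gaussian vectors. It is proved in \cite{LT} up to a universal factor, and \cite{GJL} treats the retained energy in the Gaussian case. For isotropic log-concave vectors, the large order statistics are studied in \cite{Lat,ALLPT}. The closest work is \cite{LS}. Its upper bound in the isotropic case is $\Ex|X|_{(k)}\le C(k/n+n^{-1/6})$ for $k\le n/2$, and we know of no later work that closes the gap.

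We use two deep results as black boxes: the large deviation inequality of Lee and Vempala \cite{LV} and the covariance bound of Guan \cite{Guan}. Combining Guan's bound with information identities for the Gaussian channel is an idea from the solution of the slicing problem by Klartag and Lehec \cite{KL}. Describing a sequence by the mistakes of a predictor is a standard device in online learning, see for example \cite{BPS}.

\section{Order Statistics}\label{sec:setting}

Throughout, $c$ and $C$ are positive universal constants whose values may change, and $\|\cdot\|$ is the Euclidean norm. A random vector with non-singular covariance is \emph{log-concave} if it has a density with concave logarithm. It is \emph{isotropic} if it has mean zero and identity covariance.

\medskip\noindent\textbf{Assumption A.} The vector $X\in\R^n$ is log-concave and has mean zero. Its coordinates are uncorrelated, with variances $\sigma_i^2>0$.

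\medskip
Coordinates of variance zero vanish and can be deleted, so the last condition costs nothing. The expected count $M(t)=\sum_i\Pr\{|X_i|\le t\}$ is continuous and increases strictly as long as it is less than $n$. Hence \eqref{eq:tau} defines $\tau_1<\dots<\tau_n$. In \cite{LS} the coordinates are ranked from the top, and our $\tau_k$ is their $t^*(j-\frac12,X)$ with $j=n-k+1$. Their lower bound states that under Assumption A
\begin{equation}\label{eq:lower}
\Ex|X|_{(k)}\ge c\,\tau_k\qquad(1\le k\le n).
\end{equation}
None of our proofs depends on \eqref{eq:lower}.

To see the difficulty in the reverse inequality, let $X$ be isotropic and $t\le1$. A smoothed count of the coordinates in $[-t,t]$ has mean of order $nt$, and its squared gradient has mean of order $n/t$. Even a dimension-free Poincar\'e inequality, applied to this count, gives concentration only for $t\gg n^{-1/3}$. We have to reach $t$ of order $1/n$.

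\section{Proposed Method}\label{sec:method}

We recall the criterion of \cite{MPPP} for \textsc{kmeans} with a hard threshold. A model, or codebook, is a finite nonempty set $S\subset\R^m$, with distortion $d_S(z)=\min_{y\in S}\|z-y\|^2$. For a distribution $\mu$ on $\R^m$, let $\mu_S$ be the law of $d_S$ under $\mu$ and let $F^{-1}_{\mu_S}$ be its quantile function. For $\zeta\in(0,1]$ put
\[
\Phi_\zeta(\mu_S)=\frac1\zeta\int_0^\zeta F^{-1}_{\mu_S}(v)\,dv .
\]
This is the mean distortion on the best-fitted portion of mass $\zeta$, and $\Phi_1$ is the ordinary reconstruction error. Unlike $\Phi_1$, it detects a good fit on a rare event:
\begin{equation}\label{eq:portion}
\text{if $d_S\le\rho$ on a set of $\mu$-measure at least $\zeta$, then $\Phi_\zeta(\mu_S)\le\rho$.}
\end{equation}

Now let $Z\in\R^n$ be isotropic and log-concave. Fix a small constant $\eta>0$ and widths $u_1,\dots,u_n\in(0,\eta]$. We want many of the events $|Z_i|\le u_i$ to occur. We reveal the coordinates one at a time, but only coarsely. The \emph{letter} $\xi_i\in\{-3,\dots,3\}$ is $\operatorname{sgn}(Z_i)$ times $0,1,2$ or $3$, according as $|Z_i|$ lies in
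\[
[0,u_i],\qquad (u_i,\eta],\qquad (\eta,1/\eta]\qquad\text{or}\qquad(1/\eta,\infty).
\]
Let $\F_i$ be the $\sigma$-field generated by $\xi_1,\dots,\xi_i$. Step $i$ is \emph{balanced} if
\[
\Pr\{\xi_i=2\mid\F_{i-1}\}\ge\eta\quad\text{and}\quad\Pr\{\xi_i=-2\mid\F_{i-1}\}\ge\eta .
\]
We write $B_m$ for the number of balanced steps among the first $m$.

Each letter confines a coordinate to an interval, so the conditional laws remain log-concave. At a balanced step the conditional law of $Z_i$ has mass on both sides of $[-u_i,u_i]$, and therefore also inside it. At an unbalanced step we can make a good guess of the sign of $Z_i$. If most steps are unbalanced, the signs have a short description, and this yields a small codebook to which \eqref{eq:portion} applies. Three questions remain.
\begin{enumerate}
\item How small can $\Phi_\zeta(\mu_S)$ be, and how many balanced steps does this force?
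\item How do balanced steps control all order statistics when the variances differ?
\item What follows for the minimization of an $L$-statistic over orthonormal bases?
\end{enumerate}

\section{Resistance to Prediction}\label{sec:pred}

For an isotropic distribution in $\R^m$ the trivial model $\{0\}$ has reconstruction error $m$. Under log-concavity one can hardly do better, even with exponentially many centers and with almost all of the mass discarded.

\begin{theorem}\label{thm:kmeans}
For every $\varepsilon\in(0,1)$ there are $\delta,c_\varepsilon,C_\varepsilon>0$, depending only on $\varepsilon$, with the following property. If $\mu$ is an isotropic log-concave distribution on $\R^m$ and $C_\varepsilon e^{-c_\varepsilon\sqrt m}\le\zeta\le1$, then
\[
\inf_{|S|\le e^{\delta m}}\Phi_\zeta(\mu_S)\ge(1-\varepsilon)m .
\]
\end{theorem}

Applied to the codebook that comes from guessing the signs, this answers the first question.

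\begin{proposition}\label{prop:balanced}
There is a universal $\eta\in(0,1/100]$ such that, for every isotropic log-concave $Z\in\R^n$, all widths $u_i\in(0,\eta]$ and all $1\le m\le n$,
\[
\Pr\{B_m<\eta m\}\le Ce^{-c\sqrt m}.
\]
\end{proposition}

We fix this $\eta$ from now on. Two features of the proposition matter below.
\begin{enumerate}
\item The bound does not depend on the widths. Its proof uses concentration only at the fixed scale $\eta$, which avoids the obstacle described in Section~\ref{sec:setting}.
\item It holds for every initial segment of the coordinates. A non-increasing sequence of widths is a positive combination of hard thresholds, so unequal widths can be handled by sorting them.
\end{enumerate}

\section{Tail Analysis}\label{sec:tail}

We first show that short intervals around the origin are hit about as often as they would be under independence.

\begin{theorem}\label{thm:count}
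Let $Z\in\R^n$ be isotropic and log-concave and let $u_1,\dots,u_n\in(0,\eta]$. Put $U=\sum_iu_i$, $N=|\{i:|Z_i|\le u_i\}|$ and $\kappa=\eta^3/4$. Then
\[
\Pr\{N\le\kappa U\}\le e^{-\kappa U}+C\exp\Big(-c\sqrt{U/\textstyle\max_iu_i}\Big).
\]
\end{theorem}

From this we derive the main result.

\begin{theorem}\label{thm:main}
Under Assumption A, for all $1\le k\le n$ and $s\ge1$,
\[
\Pr\{|X|_{(k)}>s\tau_k\}\le Ce^{-c\sqrt s}.
\]
Consequently $\big(\Ex|X|_{(k)}^p\big)^{1/p}\le Cp^2\tau_k$ for all $p\ge1$.
\end{theorem}

\begin{corollary}\label{cor:iso}
If $X\in\R^n$ is isotropic and log-concave and $1\le k\le n/2$, then
\[
\frac k{4n}\le\Ex|X|_{(k)}\le C\,\frac kn .
\]
\end{corollary}

The tail in Theorem~\ref{thm:main} is heavier than that of a single log-concave variable, and this is unavoidable.

\begin{proposition}\label{prop:sharp}
For every $n\ge2$ there is an isotropic log-concave $X\in\R^n$ with $\tau_1\le200/n$ and $\Pr\{|X|_{(1)}>1\}\ge\frac12e^{-8\sqrt n}$.
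\end{proposition}

We record three consequences.
\begin{enumerate}
\item Together with \eqref{eq:lower}, Theorem~\ref{thm:main} gives $c\tau_k\le\Ex|X|_{(k)}\le C\tau_k$ for every $k$ under Assumption A alone. This settles the question of \cite{LS}.
\item For arbitrary weights $w_k\ge0$, the expected $L$-statistic $\Ex\sum_kw_k|X|_{(k)}$ is within universal factors of $\sum_kw_k\tau_k$. It therefore changes by at most a universal factor when the coordinates are replaced by independent variables with the same marginals.
\item Taking $s=n/200$ and $p=\sqrt n$ in Proposition~\ref{prop:sharp} shows that both the exponent $\sqrt s$ and the factor $p^2$ have the optimal order.
\end{enumerate}

\section{Nonlinear Approximation}\label{sec:KL}

Expand a signal in an orthonormal basis and keep its $n-k$ largest coefficients. The squared error is the sum of the $k$ smallest squared coefficients. Choosing the best basis is thus an instance of minimizing the expectation of
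\[
L_w(x)=\sum_{j=1}^nw_j|x|_{(j)}^2,\qquad w_1\ge\dots\ge w_n\ge0 .
\]
Under Assumption A the coordinates of $X$ are its principal components.

\begin{theorem}\label{thm:KL}
Under Assumption A, for every orthogonal matrix $Q$ and all $w_1\ge\dots\ge w_n\ge0$,
\[
\Ex L_w(X)\le C\,\Ex L_w(QX).
\]
\end{theorem}

\begin{enumerate}
\item One basis, computed from the covariance alone, is within a universal factor of the best orthonormal basis at all sparsity levels simultaneously. The Gaussian case is the result of \cite{LT}, which uses the independence of Gaussian principal components. Theorem~\ref{thm:main} replaces that independence.
\item In the log-concave class the factor is at least $2$. For $X$ uniform on $[-1,1]^2$ and $w=(1,0)$ the left expectation is $1/6$, while a rotation by $\pi/4$ gives $1/12$.
\end{enumerate}

\section{Conclusions and Future Works}

For a centered log-concave vector with uncorrelated coordinates, the marginals determine every expected order statistic of the moduli up to a universal factor. The proof bounds the probability of an exceptional event by showing that the event would make a robust clustering objective too small. Several problems remain. First, our constants are large, and the best constant in Theorem~\ref{thm:KL} is unknown. In particular we do not prove the exact Gaussian conjecture of \cite{MZ}. Second, it would be interesting to know whether Corollary~\ref{cor:iso} has a proof that avoids stochastic localization. Third, one may ask for a Poisson approximation of the coordinates of an isotropic log-concave vector that lie within distance $O(1/n)$ of the origin.

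\begin{thebibliography}{99}\small
\bibitem{ALLPT} R. Adamczak, R. Lata{\l}a, A. E. Litvak, A. Pajor and N. Tomczak-Jaegermann. Tail estimates for norms of sums of log-concave random vectors. \emph{Proc. London Math. Soc.} 108, 2014.
\bibitem{BPS} S. Ben-David, D. P\'al and S. Shalev-Shwartz. Agnostic online learning. \emph{COLT}, 2009.
\bibitem{GJL} M. Gao, Z. Ji and C. Liu. A correlation-gap bound for nonlinear Gaussian PCA. Preprint, 2026.
\bibitem{GLSW1} Y. Gordon, A. E. Litvak, C. Sch\"utt and E. Werner. On the minimum of several random variables. \emph{Proc. Amer. Math. Soc.} 134, 2006.
\bibitem{GLSW2} Y. Gordon, A. E. Litvak, C. Sch\"utt and E. Werner. Uniform estimates for order statistics and Orlicz functions. \emph{Positivity} 16, 2012.
\bibitem{Guan} Q. Guan. A note on Bourgain's slicing problem. arXiv:2412.09075, 2024.
\bibitem{Gue} O. Gu\'edon. Kahane--Khinchine type inequalities for negative exponent. \emph{Mathematika} 46, 1999.
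\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51, 2005.
\bibitem{KL} B. Klartag and J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. \emph{Geom. Funct. Anal.} 35, 2025.
\bibitem{Lat} R. Lata{\l}a. Order statistics and concentration of $\ell_r$ norms for log-concave vectors. \emph{J. Funct. Anal.} 261, 2011.
\bibitem{LS} R. Lata{\l}a and M. Strzelecka. Two-sided estimates for order statistics of log-concave random vectors. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2266, Springer, 2020.
\bibitem{LV} Y. T. Lee and S. S. Vempala. Eldan's stochastic localization and the KLS conjecture: isoperimetry, concentration and mixing. \emph{Ann. of Math.} 199, 2024.
\bibitem{LT} A. E. Litvak and K. Tikhomirov. Order statistics of vectors with dependent coordinates, and the Karhunen--Lo\`eve basis. \emph{Ann. Appl. Probab.} 28, 2018.
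\bibitem{LoSi} L. Lov\'asz and M. Simonovits. Random walks in a convex body and an improved volume algorithm. \emph{Random Structures Algorithms} 4, 1993.
\bibitem{LoVe} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 2007.
\bibitem{MZ} S. Mallat and O. Zeitouni. A conjecture concerning optimality of the Karhunen--Lo\`eve basis in nonlinear reconstruction. arXiv:1109.0489, 2011.
\bibitem{MPPP} A. Maurer, D. A. Parletta, A. Paudice and M. Pontil. Robust unsupervised learning via L-statistic minimization. \emph{ICML}, 2021. arXiv:2012.07399.
\bibitem{Pre} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 1973.
\end{thebibliography}

\newpage
\appendix
\section*{Supplementary Material}

\begin{itemize}
\item Appendix~\ref{app:tools} states the known results that we use.
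\item Appendix~\ref{app:main} proves the results of Sections~\ref{sec:pred} and~\ref{sec:tail}.
\item Appendix~\ref{app:KL} proves Theorem~\ref{thm:KL}.
\end{itemize}

\section{Properties of Log-Concave Distributions}\label{app:tools}

\begin{itemize}
\item[(F1)] \cite{Pre} Log-concavity is preserved by surjective affine maps, by products of distributions, and by conditioning on a convex set of positive probability. A log-concave density $f$ on $\R$ satisfies $f(y)\ge\min\{f(x),f(z)\}$ for $x\le y\le z$.

\item[(F2)] \cite[Section 5]{LoVe} A real log-concave variable $Y$ with mean $0$ and variance $1$ has density at most $1$, and $\Pr\{Y\ge0\}\ge1/e$.

\item[(F3)] \cite{LoSi,Gue} For a real log-concave variable $Y$, $t>0$ and $s\ge1$,
\[
\Pr\{|Y|>st\}\le\Pr\{|Y|>t\}^{(s+1)/2}.
\]

\item[(F4)] \cite{LV} If $Z\in\R^m$ is isotropic and log-concave and $g$ is $1$-Lipschitz, then for $x>0$
\[
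\Pr\{|g(Z)-\Ex g(Z)|\ge x\}\le C\exp\Big(-\frac{cx^2}{x+\sqrt m}\Big).
\]
Integrating this bound gives $\operatorname{Var}g(Z)\le C\sqrt m$.

\item[(F5)] (\cite{Guan}, see also \cite{KL}.) There is a universal $K>0$ with the following property. Let $Z\in\R^m$ be isotropic, log-concave and compactly supported, let $G$ be an independent standard Gaussian vector, and let $A_t=\operatorname{Cov}(Z\mid\sqrt t\,Z+G)$. Then for $t>0$
\[
-\frac d{dt}\,\Ex\operatorname{Tr}A_t=\Ex\operatorname{Tr}A_t^2\le Km .
\]
The identity is standard and the inequality is Guan's bound.

\item[(F6)] \cite{GSV} In the same notation, the mutual information in nats satisfies
\[
I(Z;\sqrt t\,Z+G)=\frac12\int_0^t\Ex\operatorname{Tr}A_v\,dv .
\]
\end{itemize}

\begin{lemma}\label{lem:1d}
Let $Y$ be real and log-concave with mean $0$ and variance $1$. Then $\Pr\{|Y|\le t\}\le2t$ for $t\ge0$, $\Ex|Y|\ge1/4$, and $\Pr\{|Y|\le t\}\ge t/200$ for $0\le t\le2$.
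\end{lemma}

\begin{proof}
The first claim follows from (F2), and it gives $\Ex|Y|\ge\int_0^{1/2}(1-2t)\,dt=1/4$. By (F2) and Chebyshev's inequality, $\Pr\{0.1\le Y\le4\}\ge1/e-0.1-1/16>0.2$. So the density is at least $0.05$ somewhere in $[0.1,4]$, and likewise somewhere in $[-4,-0.1]$. By (F1) it is at least $0.05$ on $[-0.1,0.1]$. Hence $\Pr\{|Y|\le t\}\ge0.1\min\{t,0.1\}\ge t/200$ for $t\le2$.
\end{proof}

\section{Analysis of the Proposed Method}\label{app:main}

\subsection{Resistance to Prediction}

We begin with the ordinary reconstruction error.

\begin{lemma}\label{lem:quant}
Let $Z\in\R^m$ be isotropic and log-concave, $\delta>0$ and $|S|\le e^{\delta m}$. Then $\Ex\,d_S(Z)\ge(1-2\sqrt{K\delta})\,m$.
\end{lemma}

\begin{proof}
Suppose first that $Z$ has compact support. Fix $t>0$ and put $Y=\sqrt t\,Z+G$. Since $A_0$ is the identity, (F5) gives $\Ex\operatorname{Tr}A_v\ge m(1-Kv)$. By (F6),
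\[
I(Z;Y)\ge\frac{mt}2\Big(1-\frac{Kt}2\Big).
\]
Let $V$ be the point of $S$ nearest to $Z$, with ties broken by a fixed order. As $V$ is a function of $Z$, the chain rule gives $I(Z;Y)=I(V;Y)+I(Z;Y\mid V)$. The first term is at most $\ln|S|\le\delta m$. The second is the expected Kullback--Leibler divergence of the law of $Y$ given $Z$ from the law of $Y$ given $V$. It can only increase when the latter is replaced by another distribution depending on $V$ alone. Therefore
\[
I(Z;Y\mid V)\le\Ex\,\mathrm{KL}\big(\mathcal N(\sqrt t\,Z,\mathrm{Id})\,\big\|\,\mathcal N(\sqrt t\,V,\mathrm{Id})\big)=\frac t2\,\Ex\,d_S(Z).
\]
Together these bounds give $\Ex\,d_S(Z)\ge m(1-Kt/2-2\delta/t)$. Take $t=2\sqrt{\delta/K}$.

In general, condition $Z$ on a centered ball of radius $R$, subtract the mean, and multiply by the inverse square root of the covariance. The result is isotropic, log-concave and compactly supported, and the affine map tends to the identity as $R\to\infty$. Since $d_S$ is continuous and grows quadratically, the inequality passes to the limit by dominated convergence.
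\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kmeans}]
Choose $\delta$ with $2\sqrt{K\delta}=\varepsilon/8$. Let $Z\sim\mu$ and $|S|\le e^{\delta m}$. The function $g=\sqrt{d_S}$ is $1$-Lipschitz. By Lemma~\ref{lem:quant} and the variance bound in (F4),
\[
(\Ex g(Z))^2\ge(1-\varepsilon/8)m-C\sqrt m\ge(1-\varepsilon/4)m
\]
for $m\ge m_0(\varepsilon)$. Since $\sqrt{1-\varepsilon/4}-\sqrt{1-\varepsilon/2}\ge\varepsilon/8$, (F4) with $x=\varepsilon\sqrt m/8$ gives
\[
\Pr\{d_S(Z)\le(1-\varepsilon/2)m\}\le Ce^{-c_\varepsilon\sqrt m}\le\varepsilon\zeta/2,
\]
provided that $C_\varepsilon\ge2C/\varepsilon$. Thus $F^{-1}_{\mu_S}\ge(1-\varepsilon/2)m$ on $(\varepsilon\zeta/2,\zeta)$, and
\[
\Phi_\zeta(\mu_S)\ge(1-\varepsilon/2)^2m\ge(1-\varepsilon)m .
\]
Finally enlarge $C_\varepsilon$ so that no $\zeta\le1$ is admissible when $m<m_0(\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:balanced}]
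Take $\delta$ from Theorem~\ref{thm:kmeans} with $\varepsilon=0.02$. Fix $\eta\le1/100$ so small that $\theta=9\eta$ satisfies $\theta\ln(6e/\theta)\le\delta$. Let $Z'=(Z_1,\dots,Z_m)$. Its law $\mu$ is isotropic and log-concave.

\emph{The codebook.} We define a guess $v_i\in\{-2,2\}$ as a function of the preceding letters. At an unbalanced step choose it so that
\begin{equation}\label{eq:guess}
\Pr\{\xi_i=-v_i\mid\F_{i-1}\}<\eta .
\end{equation}
At a balanced step, or after a history of probability zero, put $v_i=2$. A word $a\in\{-3,\dots,3\}^m$ has a \emph{mistake} at $i$ if $a_i\ne v_i(a_1,\dots,a_{i-1})$. Let $T$ be the set of words with at most $\theta m$ mistakes. A word is determined by the positions of its mistakes and by one of six choices at each of them. Hence
\[
|T|\le\sum_{j\le\theta m}\binom mj6^j\le(6e/\theta)^{\theta m}\le e^{\delta m}.
\]
Let $S=\{\operatorname{sgn}(a)/5:a\in T\}$, where the sign is taken coordinatewise and $\operatorname{sgn}0=0$. This is a non-random codebook with at most $e^{\delta m}$ points.

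\emph{A typical event.} Let $D$ be the number of unbalanced steps $i\le m$ with $\xi_i=-v_i$. Let $\mathcal G$ be the event that
\[
\|Z'\|^2\le(1+\eta)m,\qquad\sum_{i\le m}|Z_i|\ge\big(\tfrac14-\eta\big)m,\qquad\sum_{i\le m}\Big(2-\frac{|Z_i|}\eta\Big)_+\le5\eta m,\qquad D\le2\eta m .
\]
We have $\Ex\|Z'\|\le\sqrt m$ and $\Ex|Z_i|\ge1/4$. Also $\Ex(2-|Z_i|/\eta)_+\le4\eta$, because the density of $Z_i$ is at most $1$. Apply (F4) to the $1$-Lipschitz functions
\[
\|z\|,\qquad m^{-1/2}\sum_i|z_i|,\qquad\eta\,m^{-1/2}\sum_i(2-|z_i|/\eta)_+,
\]
with $x$ equal to $(\sqrt{1+\eta}-1)\sqrt m$, $\eta\sqrt m$ and $\eta^2\sqrt m$ respectively. Each of the first three conditions fails with probability at most $Ce^{-c\sqrt m}$. The $i$-th summand of $D$ is an $\F_i$-measurable indicator whose conditional mean given $\F_{i-1}$ is at most $\eta$, by \eqref{eq:guess}. Hence $\Ex\,2^D\le(1+\eta)^m$ and $\Pr\{D>2\eta m\}\le(e/4)^{\eta m}$. Altogether $\Pr(\mathcal G^c)\le Ce^{-c\sqrt m}$.

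\emph{The codebook fits the exceptional event.} Let $\mathcal E=\mathcal G\cap\{B_m<\eta m\}$ and $\xi=(\xi_1,\dots,\xi_m)$. Every mistake of $\xi$ occurs at a step of one of four kinds. On $\mathcal E$ we can count them:
\begin{itemize}
\item fewer than $\eta m$ steps are balanced;
\item at most $5\eta m$ steps have $|Z_i|\le\eta$;
\item at most $\eta^2(1+\eta)m\le\eta m$ steps have $|Z_i|>1/\eta$;
\item at most $2\eta m$ steps are unbalanced and have $\xi_i=-v_i$.
\end{itemize}
So $\xi\in T$ on $\mathcal E$. On this event we also have
\[
\langle\operatorname{sgn}\xi,Z'\rangle=\sum_{i\le m}|Z_i|\,1\{|Z_i|>u_i\}\ge\big(\tfrac14-2\eta\big)m\ge\frac m5,
\]
and consequently
\[
d_S(Z')\le\Big\|Z'-\frac{\operatorname{sgn}\xi}5\Big\|^2\le1.01\,m-\frac{2m}{25}+\frac m{25}=0.97\,m .
\]
If $\zeta=\Pr(\mathcal E)>0$, then \eqref{eq:portion} gives $\Phi_\zeta(\mu_S)\le0.97\,m<(1-\varepsilon)m$. By Theorem~\ref{thm:kmeans} this forces $\zeta<C_\varepsilon e^{-c_\varepsilon\sqrt m}$. The claim follows from $\Pr\{B_m<\eta m\}\le\Pr(\mathcal E)+\Pr(\mathcal G^c)$.
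\end{proof}

\subsection{Tail Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Permute the coordinates so that $u_1\ge\dots\ge u_n$, and set $u_{n+1}=0$. Put $p_i=\Pr\{\xi_i=0\mid\F_{i-1}\}$ and $\Lambda=\sum_ip_i$.

Each atom of $\F_{i-1}$ restricts $Z$ to a product of intervals, so by (F1) the conditional density of $Z_i$ is log-concave. If step $i$ is balanced, this density is at least $\eta^2$ somewhere in $(\eta,1/\eta]$ and somewhere in $[-1/\eta,-\eta)$. It is then at least $\eta^2$ on $[-u_i,u_i]$, so that $p_i\ge2\eta^2u_i$. Summation by parts gives
\begin{equation}\label{eq:abel}
\Lambda\ge2\eta^2\sum_{i=1}^nu_i\,1\{\text{step $i$ is balanced}\}=2\eta^2\sum_{m=1}^n(u_m-u_{m+1})B_m .
\end{equation}
Let $\ell=U/(2u_1)$, and let $\mathcal H$ be the event that $B_m\ge\eta m$ for all integers $m\in(\ell,n]$. By Proposition~\ref{prop:balanced} and a union bound, $\Pr(\mathcal H^c)\le Ce^{-c\sqrt\ell}$. Moreover
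\[
\sum_{m=1}^nm(u_m-u_{m+1})=U\qquad\text{and}\qquad\sum_{m\le\ell}m(u_m-u_{m+1})\le\ell u_1=U/2 .
\]
So \eqref{eq:abel} yields $\Lambda\ge\eta^3U=4\kappa U$ on $\mathcal H$.

Finally, $\Ex[e^{-1\{\xi_i=0\}}\mid\F_{i-1}]=1-(1-1/e)p_i\le e^{-p_i/2}$, and iterating gives $\Ex\,e^{\Lambda/2-N}\le1$. By Markov's inequality,
\[
\Pr\big(\{N\le\kappa U\}\cap\mathcal H\big)\le\Pr\{\Lambda/2-N\ge\kappa U\}\le e^{-\kappa U}.\qedhere
\]
\end{proof}

The next lemma allows the intervals to be dilated beyond the width $\eta$.

\begin{lemma}\label{lem:dilate}
Let $Z\in\R^n$ be isotropic and log-concave, let $r\ge1$ be an integer, and let $t_1,\dots,t_n\in(0,1/64]$ satisfy $\sum_it_i\ge r/8$. Then for $s\ge1$
\[
\Pr\big\{|\{i:|Z_i|\le st_i\}|<r\big\}\le Ce^{-c\sqrt s}.
\]
\end{lemma}

\begin{proof}
We may assume that $t_1\ge\dots\ge t_n$ and, by enlarging $C$, that $s\ge1664/(\kappa\eta)$. Put $\beta_m=4/s+(sm)^{-1/2}$.

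\emph{Case 1: $t_m\ge\beta_m$ for some $m$ with $2r\le m\le n$.} On the event in question, more than $m/2$ of the first $m$ coordinates have modulus greater than $st_m\ge4+\sqrt{s/m}$. So $Z'=(Z_1,\dots,Z_m)$ satisfies
\[
\|Z'\|\ge\sqrt{m/2}\,\big(4+\sqrt{s/m}\big)\ge2\sqrt m+\sqrt{s/2}\ge\Ex\|Z'\|+x,\qquad x=\sqrt m+\sqrt{s/2}.
\]
Since $x^2/(x+\sqrt m)\ge x/2\ge\sqrt{s/8}$, the claim follows from (F4).

\emph{Case 2: $t_m<\beta_m$ for all $m$ with $2r\le m\le n$.} Let $\alpha=10^{-4}$, and let $J$ be the set of indices $m\le n$ with $m\ge2r$ and $m>\alpha s$. Then
\[
\sum_{m\notin J}t_m\le\frac{2r}{64}+\sum_{m\le\alpha s}\beta_m\le\frac r{32}+4\alpha+2\sqrt\alpha\le\frac r{16},
\]
so $\sum_{m\in J}t_m\ge r/16$. For $m\in J$ we have $st_m<4+\alpha^{-1/2}=104$. The widths $u_m=\eta st_m/104$ therefore satisfy $u_m\le\eta$ and $u_m\le st_m$. Their sum over $J$ is $U\ge\eta sr/1664$, which gives $\kappa U\ge r$. By Theorem~\ref{thm:count} for the isotropic log-concave vector $(Z_m)_{m\in J}$, the probability in question is at most $e^{-\kappa U}+Ce^{-c\sqrt U}$. As $U\ge\eta s/1664$, the claim follows.
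\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $q_i=\Pr\{|X_i|\le\tau_k\}$, which is positive by Lemma~\ref{lem:1d}. Split the coordinates into $I=\{i:q_i>1/32\}$ and $J=\{i:q_i\le1/32\}$, and put
\[
a=\sum_{i\in I}(1-q_i),\qquad b=\sum_{i\in J}q_i,
\]
\[
N_I=|\{i\in I:|X_i|>s\tau_k\}|,\qquad N_J=|\{i\in J:|X_i|\le s\tau_k\}| .
\]
By \eqref{eq:tau} we have $|I|-a+b=k-\frac12$. If $|X|_{(k)}>s\tau_k$, then $|I|-N_I+N_J\le k-1$. Subtracting gives $(N_I-a)+(b-N_J)\ge\frac12$. Hence
\[
\Pr\{|X|_{(k)}>s\tau_k\}\le\Pr\{N_I\ge a+\tfrac14\}+\Pr\{N_J\le b-\tfrac14\}.
\]
By (F3), $\Ex N_I\le a\,(31/32)^{(s-1)/2}$. Markov's inequality bounds the first term by $(31/32)^{(s-1)/2}$.

The second term vanishes unless $b\ge1/4$. In that case it equals $\Pr\{N_J<r\}$ with $r=\lfloor b+3/4\rfloor$, and $1\le r\le4b$. The vector $Z=(X_i/\sigma_i)_{i\in J}$ is isotropic and log-concave. Put $t_i=q_i/2\le1/64$ for $i\in J$, so that $\sum_{i\in J}t_i=b/2\ge r/8$. By Lemma~\ref{lem:1d} we have $t_i\le\tau_k/\sigma_i$, so $|Z_i|\le st_i$ implies $|X_i|\le s\tau_k$. Lemma~\ref{lem:dilate} now bounds the second term by $Ce^{-c\sqrt s}$. This proves the tail bound.

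For the moments, integrate the tail:
\[
\Ex\big(|X|_{(k)}/\tau_k\big)^p\le1+C\int_0^\infty ps^{p-1}e^{-c\sqrt s}\,ds=1+Cc^{-2p}\,\Gamma(2p+1).
\]
Since $\Gamma(2p+1)\le(2p)^{2p}$, the $p$-th root is at most a universal multiple of $p^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iso}]
By Markov's inequality and Lemma~\ref{lem:1d}, $\Pr\{|X|_{(k)}\le t\}\le M(t)/k\le2nt/k$. Integrating $1-2nt/k$ over $[0,k/(2n)]$ gives the lower bound. The upper bound follows from Theorem~\ref{thm:main} once we show that
\begin{equation}\label{eq:tauiso}
\tau_k\le200\,k/n .
\end{equation}
If $200k/n\le2$, then $M(200k/n)\ge k$ by Lemma~\ref{lem:1d}. Otherwise, Chebyshev's inequality gives $M(2)\ge3n/4\ge k$, so $\tau_k\le2\le200k/n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $V$ be uniform on $[-\sqrt3,\sqrt3]^n$. Let $Y$ be an independent symmetric exponential variable of variance $1$, so that $\Pr\{Y\ge y\}=\frac12e^{-\sqrt2\,y}$ for $y\ge0$. Write $\mathbf 1$ for the all-ones vector and $P=\mathbf 1\mathbf 1^\top/n$. The vector $V+Y\mathbf 1/\sqrt n$ is centered and log-concave with covariance $\mathrm{Id}+P$. Hence
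\[
X=(\mathrm{Id}+P)^{-1/2}\Big(V+\frac{Y}{\sqrt n}\,\mathbf 1\Big)=V-(1-2^{-1/2})PV+\frac Y{\sqrt{2n}}\,\mathbf 1
\]
is isotropic and log-concave, and $\tau_1\le200/n$ by \eqref{eq:tauiso}. Every coordinate of $V-(1-2^{-1/2})PV$ has modulus at most $\sqrt3\,(2-2^{-1/2})<3$. So all coordinates of $X$ exceed $1$ when $Y\ge4\sqrt{2n}$, an event of probability $\frac12e^{-8\sqrt n}$.
\end{proof}

\section{Nonlinear Approximation}\label{app:KL}

The proof uses the variational form of the hard-threshold criterion, as in \cite{MPPP}, and a majorization step that goes back to \cite{MZ}. In the Gaussian case these two devices are also combined in \cite{GJL}.

\begin{proof}[Proof of Theorem~\ref{thm:KL}]
Every $L_w$ is a nonnegative combination of the functions $L_k(x)=\sum_{j\le k}|x|_{(j)}^2$, so it suffices to treat $L_k$. For a random vector $Y\in\R^n$ define
\[
\Psi(Y)=\sup_{\lambda\ge0}\Big\{\sum_{i=1}^n\Ex\min\{Y_i^2,\lambda\}-(n-k)\lambda\Big\}.
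\]
Then $\Psi(aY)=a^2\Psi(Y)$ for $a>0$. Since $\sum_i\min\{y_i^2,\lambda\}\le L_k(y)+(n-k)\lambda$ for every $y\in\R^n$,
\begin{equation}\label{eq:psi1}
\Psi(QX)\le\Ex L_k(QX).
\end{equation}

Next we bound $\Ex L_k(X)$ by $\Psi(X)$. Take $\lambda=\tau_k^2$ and put $\tau_0=0$. For $\tau_{j-1}^2<x<\tau_j^2$ and $j\le k$ we have $k-M(\sqrt x)\ge k-j+\frac12\ge\frac12(k-j+1)$. Hence
\[
\Psi(X)\ge\int_0^{\tau_k^2}\big(k-M(\sqrt x)\big)\,dx\ge\frac12\sum_{j\le k}(k-j+1)(\tau_j^2-\tau_{j-1}^2)=\frac12\sum_{j\le k}\tau_j^2 .
\]
Theorem~\ref{thm:main} with $p=2$ therefore gives
\begin{equation}\label{eq:psi2}
\Ex L_k(X)\le C\,\Psi(X).
\end{equation}

It remains to compare $\Psi(X)$ with $\Psi(QX)$. Let $V$ be uniform on $[0,1]$ and put $h_\lambda(a)=\Ex\min\{aV^2,\lambda\}$, which is concave in $a\ge0$. We claim that every centered real log-concave variable $R$ of variance $\rho^2>0$ satisfies
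\begin{equation}\label{eq:sandwich}
h_\lambda(\rho^2/4)\le\Ex\min\{R^2,\lambda\}\le h_\lambda(200^2\rho^2)\qquad(\lambda\ge0).
\end{equation}
By scaling we may take $\rho=1$. Lemma~\ref{lem:1d} gives $\Pr\{|R|>t\}\ge\Pr\{V/2>t\}$ for all $t\ge0$, which proves the left inequality. It also gives $\Pr\{|R|>t\}\le\Pr\{200V>t\}$ for $t\le2$, which proves the right inequality for $\lambda\le4$. For $\lambda>4$ the right side is at least $4\Pr\{200V\ge2\}>1=\Ex R^2$.

The variance of $(QX)_i$ is $\rho_i^2=\sum_jQ_{ij}^2\sigma_j^2$, and the matrix $(Q_{ij}^2)$ is doubly stochastic. By concavity, $\sum_ih_\lambda(\rho_i^2/4)\ge\sum_jh_\lambda(\sigma_j^2/4)$. Writing $\sigma=(\sigma_1,\dots,\sigma_n)$ and using both sides of \eqref{eq:sandwich}, we obtain
\[
\Psi(QX)\ge\Psi(V\sigma/2)=400^{-2}\,\Psi(200V\sigma)\ge400^{-2}\,\Psi(X).
\]
Together with \eqref{eq:psi1} and \eqref{eq:psi2}, this proves the theorem.
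\end{proof}

\end{document}
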